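# Universal Rates for Bandit Learning with Several Correct Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Zhang (2025) proved that multiclass learning under bandit feedback has three optimal universal rates: exponential, linear, and arbitrarily slow. Their theory assumes that every instance has exactly one correct label. We ask what happens when several labels may be correct and the learner only needs to find one.

If every instance has at most $s$ correct labels, we show that the trichotomy holds over every countable label space. The boundary between the linear and arbitrarily slow rates is given by one new object, the *piercing Littlestone tree*, which replaces both the Natarajan Littlestone tree and the progressive Littlestone tree. The bound $s$ cannot be dropped. With finite sets of correct labels of unbounded size, $(\log n)^\beta/n$ is an optimal rate for every $\beta>0$.

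We also characterize realizable PAC learnability in the bounded model, and show that every learnable class has expected error $O(1/n)$. The previous bandit characterization covered finite label spaces, and its rate had extra logarithmic factors.

**Keywords:** Universal Learning, Bandit Feedback, Multiple Correct Answers, Piercing Numbers

## 1. Introduction

In a clinical trial, each patient receives one drug, and the investigator records whether it worked. The aim is a rule that prescribes an effective drug to future patients. Hanneke, Shaeiri, and Zhang (2025), henceforth HSZ, determined the best learning curves for this problem when exactly one drug works for each patient. What if two drugs may work?

This change removes two facts on which their algorithms rest.

- With one correct label, a successful guess gives a fully labeled example, so random guessing simulates supervision. With two, a success says nothing about the other correct label. The instance may never appear again, so the learner may never see a fully labeled example.

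- With one correct label, a learnable class can be confined to a short menu of labels at each instance. With two, there are PAC learnable classes for which no fixed menu of bounded size suffices (Proposition 8). The learner has to discover which labels are worth trying as its error decreases.

Hanneke, Mansouri, Pour, Shaeiri, and Wang (2026) recently developed a PAC theory for several correct answers. Under bandit feedback, their characterization is for finite label spaces. We treat countable label spaces, in both the universal and the uniform framework.

### 1.1. Overview of the Main Results

#### 1.1.1. The Framework

Let $\mathcal X$ be a Polish space and $\mathcal Y$ a countable set with $|\mathcal Y|\ge2$. Let $\mathcal S_s$ be the family of nonempty subsets of $\mathcal Y$ of size at most $s$. An *$s$-sparse concept class* is a set $\mathcal C\subseteq\mathcal S_s^{\mathcal X}$ that satisfies the usual measurability assumption (Section B.1). A distribution $P$ on $\mathcal X\times\mathcal S_s$ is *realizable* if $\inf_{c\in\mathcal C}P(c(X)\ne S)=0$.

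In each of $n$ rounds, nature draws a fresh example $(X,S)\sim P$ and shows $X$. The learner plays a label $\hat y$ and is told whether $\hat y\in S$. It finally returns a predictor $\hat h_n:\mathcal X\to\mathcal Y$. The error of a predictor is $\mathrm{er}(h)=P(h(X)\notin S)$. The case $s=1$ is the model of HSZ.

**Definition 1.** Let $R$ be a positive function that tends to zero.

- $\mathcal C$ is *learnable at rate $R$* if some learner satisfies $\mathbb E\,\mathrm{er}(\hat h_n)\le CR(cn)$ for all $n$ and all realizable $P$, where $C,c>0$ may depend on $P$.
- $\mathcal C$ is *not learnable faster than $R$* if every learner has a realizable $P$ and $C,c>0$ with $\mathbb E\,\mathrm{er}(\hat h_n)\ge CR(cn)$ for infinitely many $n$.
- The rate $R$ is *optimal* if both statements hold. The class *requires arbitrarily slow rates* if the second holds for every $R$.

We call $\mathcal C$ *non-degenerate* if there are $x_0,x_1$ and finitely many concepts that agree at $x_0$ and have no common label at $x_1$. For $s=1$ this is the condition of HSZ.

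#### 1.1.2. Optimal Universal Learning Rates

**Theorem 2 (Trichotomy).** *Every non-degenerate $s$-sparse class satisfies exactly one of the following under bandit feedback.*

- *Its optimal rate is $e^{-n}$.*
- *Its optimal rate is $1/n$.*
- *Some learner has vanishing expected error on every realizable distribution, but the class requires arbitrarily slow rates.*

To tell the cases apart, we count how many answer vectors are needed for one of them to be entirely correct. A *box* of length $m$ is a tuple $\mathbf S\in\mathcal S_s^m$. A vector $u\in\mathcal Y^m$ *pierces* $\mathbf S$ if $u_i\in S_i$ for all $i$. The *piercing number* $\tau(F)$ of a family of boxes is the least number of vectors that together pierce every box in $F$.

**Definition 3.** An *infinite $(m_t,K_t)$-tree* for $\mathcal C$ is a rooted tree with levels $t=1,2,\dots$ and the following properties.

1. Each node at level $t$ carries a tuple in $\mathcal X^{m_t}$, with repetitions allowed.
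2. Its finitely many outgoing edges carry boxes of length $m_t$, and these boxes have piercing number greater than $K_t$.
3. For every finite path from the root, some concept maps the tuple of each node on the path to the box of the next edge.

A *set Littlestone tree* has $m_t=K_t=1$. A *piercing Littlestone tree* has $m_t=t$ and $K_t=\lceil(1+1/s)^t\rceil-1$, so its piercing numbers at level $t$ are at least $(1+1/s)^t$.

**Theorem 4 (Combinatorial Characterization).** *Let $\mathcal C$ be a non-degenerate $s$-sparse class.*

- *If $\mathcal C$ has no infinite set Littlestone tree, its optimal rate is $e^{-n}$.*
- *If it has such a tree but no infinite piercing Littlestone tree, its optimal rate is $1/n$.*
- *If it has an infinite piercing Littlestone tree, it requires arbitrarily slow rates.*

The picture changes if the sets of correct labels are only assumed finite.

**Theorem 5 (A Continuum of Rates).** *Let $\mathcal X=\mathcal Y=\mathbb N$, and allow concepts to take any finite nonempty sets as values.*

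- *For every $\beta>0$, some class has optimal rate $\ln^\beta(n+1)/n$.*
- *For every $\alpha\in(0,1)$, some class is learnable with expected error $o(n^{-\alpha})$ on every realizable distribution, and is not learnable faster than any fixed $R(n)=o(n^{-\alpha})$.*

**Remark 6.** For $s=1$, a node at level $t$ of a piercing Littlestone tree has $t$ instances and at least $2^t$ distinct labelings. Comparing Theorem 4 with Theorem 3 of HSZ, an infinite such tree exists exactly when an infinite Natarajan Littlestone tree or an infinite progressive Littlestone tree does. Our proofs do not use their theorem.

**Remark 7.** Our lower bounds hold even if the learner may ask an arbitrary yes/no question about $S$ in each round. Thus no one-bit feedback gives a better rate than bandit feedback.

### 1.2. Overview of the Techniques

#### 1.2.1. Lower Bounds

We prove a growth lemma for piercing numbers by boosting. It implies that a family with exponential piercing number has a few coordinates on which every vector is far from most boxes. A bandit learner has only $2^n$ possible outputs once its instances and random seed are fixed. Such a family therefore defeats it.

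#### 1.2.2. Exponential Upper Bound

We use a Gale–Stewart game, as in Bousquet et al. (2021). The learner cannot see the label sets needed to play it, so it guesses them. There are countably many guesses, and one succeeds with positive probability. We then take a plurality over independent runs. One query cannot verify all the voters, so we test a random label among those with many votes.

#### 1.2.3. Linear Upper Bound

This is the main part of the proof. Given a predictor $h$ with error $\varepsilon$, we reduce the error by a constant factor in $O(1/\varepsilon)$ rounds.

We first collect a bounded number of instances on which $h$ fails, and use them to propose a menu. A pigeonhole argument makes the menu nearly *saturated*: on the failure region of $h$, further failures rarely propose a correct label outside it.

The key lemma shows that saturation on this small region already bounds the dimension of the whole problem restricted to the menu. Outside the region, any correct label missing from the menu can be replaced by $h(x)$. We then explore the menu uniformly and run a one-inclusion predictor on the failed plays alone.

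#### 1.2.4. Universal Consistency

Playing a predictor reveals its loss. We can therefore validate a countable dense family of predictors directly.

### 1.3. Examples

For $s=1$, PAC learnability under bandit feedback forces a bounded effective label space (HSZ, Theorem 25). For $s=2$ this fails, even if one may discard labels.

**Proposition 8.** *There is a $2$-sparse class with the following properties.*

1. *It is learnable under bandit feedback with expected error $O(1/n)$, uniformly over realizable distributions.*
2. *Let $M:\mathcal X\to2^{\mathcal Y}$ have bounded size. For every $n$, every learner whose output satisfies $\hat h_n(x)\in M(x)$ for all $x$ has expected error at least $1/4$ on some realizable distribution.*

**Proof.** Let $\mathcal X=\mathbb Z^2$. The labels are $0$, $1$, and the lines through two lattice points. For a line $\ell$ and $b:\mathcal X\to\{0,1\}$, let $c_{\ell,b}(x)=\{b(x),\ell\}$ if $x\in\ell$, and $c_{\ell,b}(x)=\{0\}$ otherwise.

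On $t$ instances, all boxes are pierced by $1+t+\binom t2$ vectors. These are the zero vector, the indicator of each point, and, for each line $\ell$ through two of the points, the vector equal to $\ell$ on $\ell$ and to $0$ elsewhere. Theorem 9 below gives the first claim.

Suppose $|M(x)|\le k$ for all $x$. At most $(k+1)^2N$ lines with slopes $0,\dots,k$ meet $[N]^2$, and each point lies on one that is missing from its menu. So some line $\ell$ is missing from the menus of $N/(k+1)^2$ of its points. Take $N$ large, the uniform distribution on $2n$ of these points, and a uniformly random $b$. The test point is unseen with probability at least $1/2$. The learner must then guess $b(x)$. ∎

### 1.4. Uniform Rates vs. Universal Rates

Let $\tau_{\mathcal C}(t)$ be the supremum over $\mathbf x\in\mathcal X^t$ of the piercing number of $\mathcal C|_{\mathbf x}=\{(c(x_1),\dots,c(x_t)):c\in\mathcal C\}$.

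**Theorem 9 (Uniform Dichotomy).** *Let $\mathcal C$ be an $s$-sparse class.*

- *Suppose $\tau_{\mathcal C}(m)<(1+1/s)^m$ for some $m$. Then $\tau_{\mathcal C}(t)\le e^{O(\ln^2t)}$, and some bandit learner has $\mathbb E\,\mathrm{er}(\hat h_n)\le C(s,m)/n$ for all $n$ and all realizable $P$.*
- *Otherwise, for every $n$, every bandit learner has expected error at least $1/(8(s+1))$ on some realizable $P$.*

The base $1+1/s$ cannot be increased. Take $\mathcal X=\mathbb N$, $\mathcal Y=[s+1]$, and all concepts whose values have size $s$. On $t$ distinct points, each vector pierces a fraction $(1+1/s)^{-t}$ of the boxes, so the class is not learnable. Yet $O(t\ln(s+1))\,(1+1/s)^t$ random vectors pierce all boxes with positive probability.

### 1.5. Conclusion, Discussion, and Future Directions

The bandit trichotomy holds for any bounded number of correct labels and fails without a bound. Two questions remain.

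- Our constant $C(s,m)$ comes from an iterated construction and is very large. Can it be made polynomial?
- For finite sets of unbounded size, does the absence of an infinite set Littlestone tree still give an exponential bandit rate?

### 1.6. Organization

Section A reviews related work, and Section B contains the combinatorial tools. Section C proves the lower bounds. Sections D, E and F prove the three upper bounds, which completes Theorems 2 and 4. Theorem 9 is proved at the end of Section E, and Theorem 5 in Section G.

## References

- N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Universal rates for regression: Separations between cut-off and absolute loss. *COLT*, 2024.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.
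- M. Charikar and C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.
- A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *COLT*, 2011.
- O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.
- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran, and A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
- S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.
- S. Hanneke, A. Shaeiri, and Q. Zhang. Universal rates for multiclass learning with bandit feedback. *COLT*, 2025.
- D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.
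- M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- C. Hutton, A. Melrod, and H. Shao. PAC learning with query feedback. arXiv:2610.24332, 2026.
- A. Kalavasis, G. Velegkas, and A. Karbasi. Multiclass learnability beyond the PAC framework: Universal rates and partial concept classes. *NeurIPS*, 2022.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.
- A. F. Pour, F. Mansouri, and S. Ben-David. Learning with multiple correct answers: Regret bounds under different feedback models. arXiv:2602.09402, 2026.
- V. Raman, U. Subedi, and A. Tewari. Online learning with set-valued feedback. *COLT*, 2024.

## Appendix A. Related Work

**Universal Learning.** The framework, the use of games, and the random-branch lower bounds are due to Bousquet et al. (2021). Natarajan Littlestone trees come from Kalavasis et al. (2022), and progressive Littlestone trees from HSZ. We also borrow from HSZ the split of the sample into blocks of size about $n/(2j(j+1))$. Attias et al. (2024) found infinitely many optimal rates for regression with the absolute loss. Theorem 5 gives a continuum for a zero-one loss.

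**Several Correct Answers.** Set Littlestone trees are the infinite version of trees used by Raman et al. (2024) for online learning. Pour et al. (2026) study further online feedback models.

The closest work is Hanneke, Mansouri, Pour, Shaeiri, and Wang (2026). For finite $\mathcal Y$, they characterize bandit PAC learnability by a generalized Natarajan dimension $d$, with sample complexity $\widetilde O_s(|\mathcal Y|d/\varepsilon)$ at constant confidence. For countable $\mathcal Y$, they characterize learning from full sets and from demonstrations. Theorem 9 supplies the realizable bandit case for countable $\mathcal Y$ and removes the logarithmic factors in $1/\varepsilon$. Their dependence on the dimension is much better than ours.

**Bandit Feedback.** For one correct label, the PAC problem was introduced by Daniely et al. (2011) and settled up to logarithmic factors by Hanneke, Meng, Moran, and Shaeiri (2026). Hutton et al. (2026) allow other binary queries. Erez et al. (2026) study sparse rewards in the agnostic setting.

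**Techniques.** Lemma 11 uses the minimax boosting argument from sample compression (David et al., 2016). Related quasi-polynomial covers appear in Alon et al. (2021) and, for finite label spaces, in Hanneke, Mansouri, Pour, Shaeiri, and Wang (2026). Guessing the labels of an unlabeled sample is the device of Hopkins et al. (2022). Lemma 20 adapts Haussler et al. (1994) and is close to the list predictor of Charikar and Pabbaraju (2023). To our knowledge, the saturation argument of Lemmas 19 and 21 is new.

## Appendix B. Notations, Definitions, and Preliminaries

### B.1. Notations and Conventions

For a tuple of indices $I=(i_1,\dots,i_m)$, write $x_I=(x_{i_1},\dots,x_{i_m})$, and similarly $\mathbf S_I$. Let $\mathrm{miss}(u,\mathbf S)=|\{j:u_j\notin S_j\}|$. We fix an enumeration of each countable set and use it to break ties. We put $0^0=1$ and

$$n_j=\Big\lfloor \frac n{2j(j+1)}\Big\rfloor,\qquad\text{so that}\qquad\sum_{j\geq1}2n_j\le n.$$

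As in HSZ, we assume $\mathcal C=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $\mathsf h$. A learner knows $n$ and is a universally measurable function of its observations and a random seed. It may ignore some rounds. Our learners are built from the strategies of Lemma 13 by compositions and countable operations, so they are universally measurable.

If $P$ is realizable, then almost surely every finite part of an i.i.d. sample is consistent with a concept. To see this, take concepts $c_j$ with $P(c_j(X)\neq S)\le2^{-j}$ and apply the Borel–Cantelli lemma.

### B.2. Piercing Numbers

The first lemma is standard.

**Lemma 10.** *If $F\subseteq\mathcal S_s^m$ has $\tau(F)>K$, then so does a finite subfamily. For $m=K=1$, at most $s+1$ sets suffice.*

**Proof.** We use induction on $K$. For $K=0$, take one box. For $K\ge1$, pick $B\in F$. For each of the at most $s^m$ vectors $u$ that pierce $B$, the boxes not pierced by $u$ have piercing number greater than $K-1$. Take a finite witness for each $u$, and add $B$. ∎

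**Lemma 11 (Growth).** *Fix $s,m,K$, and let $\theta\in[0,1)$ and $\lambda\in(0,1]$ satisfy*

$$\rho:=\frac{1-\lambda}{1-\theta}<\frac1{s+1}.$$

*There is a constant $c$ such that the following holds for every $b\ge2$. For each $I\in[b]^m$, let $\mu_I$ be a distribution on at most $K$ vectors of $\mathcal Y^m$. Let $\Lambda_i$ be the set of labels $u_j$ with $u\in\operatorname{supp}\mu_I$ and $i_j=i$, over all $I$ and $j$. Then some $V\subseteq\prod_i\Lambda_i$ with $|V|\le e^{c\ln^2b}$ pierces every $\mathbf S\in\mathcal S_s^b$ that satisfies*

$$\mathbb E_{u\sim\mu_I}\,\theta^{\mathrm{miss}(u,\mathbf S_I)}\ge\lambda^m\quad\text{for all }I\in[b]^m.\tag{1}$$

**Proof.** Fix such a box. For $j\in[m]$, reweight $\mu_I$ by $\theta$ raised to the number of misses in positions before $j$. Let $\pi_{j,I}$ be the resulting law of $u_j$, and let $e_j=\pi_{j,I}(\mathcal Y\setminus S_{i_j})$. The normalizing constants are positive by (1). They telescope, so the left side of (1) equals $\prod_j(1-(1-\theta)e_j)$. The AM–GM inequality gives $\frac1m\sum_je_j\le\rho$.

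Fix $j$ and all entries of $I$ except $i_j$. We call the map $i_j\mapsto\pi_{j,I}$ a *rule* of $\mathbf S$. It is determined by these choices and by the sets $S_{i_{j'}}\cap\Lambda_{i_{j'}}$ for $j'<j$. Since $|\Lambda_i|\le mKb^m$, all boxes together have at most $mb^m(1+mKb^m)^{sm}=b^{O(1)}$ rules.

Let $Q$ be any distribution on $[b]$. Averaging over $I\sim Q^m$ and $j$ shows that some rule of $\mathbf S$ has error at most $\rho$ under $Q$. By the minimax theorem, a mixture of rules has error at most $\rho$ at every $i$. By Hoeffding's inequality and a union bound, some average of $O(\ln b)$ rules has error less than $1/(s+1)$ at every $i$.

Under this average, some label in $S_i$ has mass greater than $1/(s+1)$, and every wrong label has less. The vector of heaviest labels therefore pierces $\mathbf S$, and it lies in $\prod_i\Lambda_i$. There are $b^{O(\ln b)}$ such vectors. ∎

### B.3. Lists from Games

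**Definition 12.** A *list of type $(m,K)$* is a universally measurable map $L:\mathcal X^m\to(\mathcal Y^m)^K$. A sequence of examples $(x_i,S_i)$ *obeys* $L$ if, for every $m$-tuple $I$ of its indices, some vector of $L(x_I)$ pierces $\mathbf S_I$. Repeated indices are allowed. The list is *valid* for $P$ if an infinite i.i.d. sample obeys it almost surely.

We use the following result (Bousquet et al., 2021, Appendix A.1 and Theorem B.1). Consider an infinite game in which an adversary moves in Polish spaces and a learner moves in countable sets. Suppose the learner's winning set is coanalytic and every win is decided in finitely many rounds. Then either the adversary has a winning strategy, or the learner has a universally measurable one.

**Lemma 13.** *Suppose $\mathcal C$ has no infinite $(m_t,K_t)$-tree, for either choice of parameters in Definition 3. Then there is a countable set of guesses with the following property. Each guess $a$ specifies integers $t$ and $N(a)$, and turns $z\in\mathcal X^{N(a)}$ into a list $L_{a,z}$ of type $(m_t,K_t)$. For every realizable $P$, some guess $a$ makes $L_{a,Z}$ valid with positive probability over $Z\sim P_X^{N(a)}$.*

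**Proof.** In round $t$, the adversary plays $\mathbf x_t\in\mathcal X^{m_t}$ and a finite family $F_t$ of boxes with $\tau(F_t)>K_t$. The learner picks a box of $F_t$. The learner wins once no concept is consistent with its picks.

The set of plays lost by the learner is a countable intersection of projections of Borel sets, and so is analytic. A winning strategy for the adversary gives an infinite tree. Hence the learner has a universally measurable winning strategy $\sigma$.

Fix a history $v=(\mathbf x_j,F_j)_{j<t}$ and a tuple $\mathbf x\in\mathcal X^{m_t}$. Call a box *selected* if it equals $\sigma(v,\mathbf x,F)$ for some legal $F$. The unselected boxes have piercing number at most $K_t$. Otherwise Lemma 10 gives a legal family of unselected boxes, and $\sigma$ selects one of them. Let $L_v(\mathbf x)$ be the first $K_t$-tuple of vectors that pierces all unselected boxes.

A guess is a finite sequence $a=(I_j,F_j)_{j<t}$ with $I_j\in\mathbb N^{m_j}$ and $F_j$ legal. Let $N(a)$ be its largest index, or $0$ if it is empty. Put $L_{a,z}=L_v$ for $v=(z_{I_j},F_j)_{j<t}$.

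Suppose every guess gives an invalid list almost surely. Draw an infinite sample, and form each guess's list from the first $N(a)$ instances. An invalid list is violated with positive probability by a block of some fixed length. It is therefore violated almost surely by one of the disjoint blocks after position $N(a)$. So there is a sample that violates the lists of all guesses, and whose finite parts are consistent with $\mathcal C$.

Start with the empty guess and choose a violating tuple $I_1$. The true box $\mathbf S_{I_1}$ is not pierced, so it is selected by some $F_1$. Repeat with the guess $(I_1,F_1)$, and continue. This gives an infinite play in which $\sigma$ always picks the true box. It never wins, a contradiction. ∎

Below, a *random guess* is drawn from a fixed distribution of full support on the guesses.

## Appendix C. Lower Bounds

Put $\gamma=1/(4(s+1))$.

**Lemma 14.** *For every $\delta\in(0,1)$ there are $m$ and $t_0(\delta)$ with the following property. Let $t\ge t_0(\delta)$, and let $F\subseteq\mathcal S_s^t$ be finite with $\tau(F)\ge(1+1/s)^t$. Then there are $I\in[t]^m$ and a distribution $\nu$ on $F$ such that*

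$$\nu\{\mathbf S:\mathrm{miss}(u,\mathbf S_I)\le\gamma m\}\le\delta\quad\text{for all }u\in\mathcal Y^m.$$

**Proof.** Let $m=\lceil\ln(2/\delta)/\gamma\rceil$, and suppose no $I$ works. Since $F$ is finite, the minimax theorem applies. For each $I$ it gives a random vector that has at most $\gamma m$ misses with probability at least $\delta$, for every $\mathbf S\in F$.

In each position of this vector, replace every label of probability less than $\delta/(2sm)$ by one fixed label. The resulting law $\mu_I$ has at most $(2sm/\delta+1)^m$ vectors. For any box, a correct entry is replaced with probability at most $\delta/2$. Hence

$$\mathbb E_{u\sim\mu_I}2^{-\mathrm{miss}(u,\mathbf S_I)}\ge\frac\delta2\,2^{-\gamma m}\ge\lambda^m,\qquad\lambda=(2e)^{-\gamma}.$$

Since $1-\lambda<2\gamma$, Lemma 11 applies with $\theta=1/2$. It gives $\tau(F)\le e^{c\ln^2t}$, which is false for large $t$. ∎

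**Theorem 15.** *Let $\mathcal C$ be $s$-sparse.*

1. *If $\mathcal C$ is non-degenerate, it is not learnable faster than $e^{-n}$.*
2. *If it has an infinite set Littlestone tree, it is not learnable faster than $1/n$.*
3. *If it has an infinite piercing Littlestone tree, it requires arbitrarily slow rates.*

**Proof.** For the first claim, let $r$ concepts witness non-degeneracy, and take the uniform marginal on $\{x_0,x_1\}$. With probability $2^{-n}$ only $x_0$ is seen, and the learner cannot distinguish these concepts. Its prediction at $x_1$ is wrong for one of them. So one concept gives expected error at least $2^{-n-1}/r$ for infinitely many $n$.

The other two claims share a construction. Give each node a distribution on its children and a distribution on its coordinates. Draw a random branch $\omega$. Let $P_\omega$ pick level $t$ with probability $p_t$, pick a coordinate of that node, and output its instance with the set given by the next edge. A concept consistent with the first $t$ edges errs with probability at most $\sum_{j>t}p_j$, so $P_\omega$ is realizable.

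Let $e_t(\omega,n)\in[0,1]$ be the learner's expected error given that the test example has level $t$. Suppose $\mathbb E_\omega e_{t_i}(\omega,N_i)\ge c$ for all $i$. By the reverse Fatou lemma, some $\omega$ has

$$\mathbb E\,\mathrm{er}(\hat h_{N_i})\ge\frac c2\,p_{t_i}\quad\text{for infinitely many }i.\tag{2}$$

For the second claim, use Lemma 10 to keep at most $s+1$ children per node, and choose among them uniformly. Let $p_t=2^{-t}$ and $N_t=2^{t-2}$ for $t\geq2$. With probability at least $1/2$, all $N_t$ training examples have level less than $t$. Given the path to level $t$, the output is then independent of the next edge. It is wrong at that node with probability at least $1/(s+1)$. Apply (2), noting that $p_t=1/(4N_t)$.

For the third claim, fix $R$. Choose $1=N_0<N_1<\cdots$ with $R(N_i)\le2^{-i}/(2N_{i-1})$. Put $\delta_i=2^{-N_i-1}$, and choose levels $1<t_1<t_2<\cdots$ with $t_i\ge t_0(\delta_i)$. Let $p_{t_i}=R(N_i)$, and put the remaining mass on level $1$. At each node of level $t_i$, take $I$ and $\nu$ from Lemma 14. Draw the child from $\nu$, and the coordinate as a uniformly random entry of $I$. Make the choices at other nodes arbitrarily.

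With probability at least $1/2$, none of $N_i$ training examples has level greater than $t_i$. Condition on this event, on the path to level $t_i$, on the training levels and coordinates, and on the learner's seed. The instances are now fixed, so there are at most $2^{N_i}$ possible outputs. With $\nu$-probability at least $1/2$, all of them miss more than a $\gamma$ fraction of $I$. Thus (2) holds with $c=\gamma/4$. ∎

## Appendix D. Exponential Upper Bound

**Theorem 16.** *An $s$-sparse class with no infinite set Littlestone tree is learnable at rate $e^{-n}$.*

**Proof.** A list of type $(1,1)$ is a predictor, and it is valid exactly when its error is zero.

*A base procedure.* The procedure $B_b$ draws $b$ independent random guesses. For each guess $a$, it forms the predictor of Lemma 13 from $b$ fresh instances, or takes a default predictor if $N(a)>b$. It plays each predictor on $b$ further examples and returns the first that never fails, or a default if there is none. This takes $2b^2$ rounds.

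Couple these procedures through an infinite sequence of guesses, each with its own infinite streams of examples. Almost surely some guess gives a predictor with zero error, and each predictor before the first such one eventually fails. Thus $B_b$ returns a predictor with zero error for all large $b$. It follows that $q_b:=\mathbb P(\mathrm{er}(B_b)>0)\to0$.

*The learner.* Put $\vartheta=1/(8s)$. For each $b$ with $r_b:=\lfloor n_b/(2b^2)\rfloor\ge1$, run $B_b$ independently $r_b$ times. Let $\hat\pi_b(y|x)$ be the fraction of the outputs that predict $y$ at $x$. Test $b$ on $n_b$ fresh examples, as follows.

- If $\max_y\hat\pi_b(y|x)<6\vartheta$, reject $b$.
- Otherwise play a uniformly random label among the at most $4s$ labels with $\hat\pi_b(y|x)\ge2\vartheta$. Reject $b$ if it fails.

Return the plurality vote for the least $b$ that is not rejected, or a default if there is none.

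*Analysis.* Let $\pi_b(y|x)=\mathbb P(B_b(x)=y)$. Call $x$ *accurate* if $\sup_y|\hat\pi_b(y|x)-\pi_b(y|x)|\le\vartheta$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function from $r$ samples deviates by more than $u$ with probability at most $2e^{-2ru^2}$. So each $x$ is inaccurate with probability at most $\delta_b=2e^{-r_b\vartheta^2/2}$.

Call $(x,S)$ *$b$-safe* if $\max_y\pi_b(y|x)\ge5\vartheta$ and $\pi_b(y|x)<3\vartheta$ for all $y\notin S$. The plurality is correct on every accurate safe example. Thus, if almost every example is $b$-safe, the plurality for $b$ has expected error at most $\delta_b$.

Suppose instead that the unsafe examples have mass $w_b>0$. An accurate unsafe example causes rejection with probability at least $1/(4s)$. By Markov's inequality, the inaccurate instances have mass at most $w_b/2$, except with probability $2\delta_b/w_b$. So $b$ survives with probability at most $2\delta_b/w_b+e^{-n_bw_b/(8s)}$.

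Finally, fix $b^*$ with $q_{b^*}<\vartheta$. By Fubini's theorem, almost every $(x,S)$ has $\pi_{b^*}(\mathcal Y\setminus S\,|\,x)<\vartheta$, and hence $\max_y\pi_{b^*}(y|x)\ge7\vartheta$. Such an example cannot cause rejection if it is accurate. So $b^*$ is rejected with probability at most $n\delta_{b^*}$.

For each fixed $b$, both $n_b$ and $r_b$ grow linearly in $n$. Summing the bounds above over $b\le b^*$ gives expected error at most $Ce^{-cn}$. ∎

## Appendix E. Linear Upper Bound

**Theorem 17.** *An $s$-sparse class with no infinite piercing Littlestone tree is learnable at rate $1/n$.*

Section E.1 turns a small success probability into a bound in expectation. Sections E.2–E.4 show how to improve a predictor with a valid list. Section E.5 assembles the learner.

### E.1. Selecting a Predictor

Let $n\ge4$, and let $J$ be the number of indices with $n_j\ge1$. Given predictors $h_1,\dots,h_J$, play $h_j$ on $n_j$ fresh examples and count its failures $M_j$. Return the predictor $\hat h$ that minimizes $U_j=2(M_j+j)/n_j$.

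Let $B(\ell)$ be a procedure that uses at most $\ell$ rounds. We write $\mathrm{Sel}(B,n)$ for this selection applied to independent runs $h_j=B(n_j)$. It uses at most $n$ rounds. For $n<4$ it returns a default.

**Lemma 18.** *For an absolute constant $C_0$ and any fixed predictors,*

$$\mathbb E\,\mathrm{er}(\hat h)\le\min_{j\le J}\Big(2\,\mathrm{er}(h_j)+\frac{2j}{n_j}\Big)+\frac{C_0}n.\tag{3}$$

*If $\mathbb P(\mathrm{er}(B(\ell))\le\alpha+C/\ell)\ge p>0$ for all $\ell\geq1$, then $\mathrm{Sel}(B,n)$ has expected error at most $2\alpha+C'/n$, where $C'$ depends only on $C$ and $p$.*

**Proof.** We have $\mathrm{er}(\hat h)\le\min_jU_j+\sum_j(\mathrm{er}(h_j)-U_j)_+$. Put $\mu_j=n_j\,\mathrm{er}(h_j)$. Then $\mathbb Ee^{-M_j}\le e^{-\mu_j/2}$. Since $z_+\le e^z$,

$$\mathbb E(\mathrm{er}(h_j)-U_j)_+\le\frac2{n_j}\,\mathbb Ee^{\mu_j/2-M_j-j}\le\frac{2e^{-j}}{n_j}.$$

Summing, with $n_j\ge n/(4j(j+1))$, gives (3).

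For the second claim, apply (3) at the first successful run, or at $j=1$ if there is none. The expected error is at most

$$2\alpha+\frac1n\sum_{j\geq1}8j(j+1)(C+j)(1-p)^{j-1}+4(1-p)^J+\frac{C_0}n.$$

The claim follows because $J\ge\sqrt{n/2}-2$. ∎

### E.2. Saturated Menus Have Bounded Dimension

Until Section E.5, fix a list $L$ of type $(m,K)$ with $K=\lceil(1+1/s)^m\rceil-1$. Apply Lemma 11 with $\theta=0$, $\lambda=K^{-1/m}>s/(s+1)$, and $\mu_I$ uniform on $L(x_I)$. We obtain:

> $(\ast)$ For any $b\ge2$ instances, some set $V$ of at most $e^{c\ln^2b}$ vectors pierces every labeling that obeys $L$. Each entry $v_i$ of each $v\in V$ occurs in $L(x_I)$ for a tuple $I$ containing $i$. Here $c=c(s,m)$.

For $T\in\mathcal X^m$ and $x\in\mathcal X$, let $\Lambda(T,x)$ be the set of labels that occur in $L(\mathbf x)$ for some $\mathbf x\in\{T_1,\dots,T_m,x\}^m$. We say that $T$ *proposes* these labels at $x$. There are at most $\kappa=mK(m+1)^m$ of them.

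A *menu* is a tuple of predictors $g_1,\dots,g_k$ with $k\geq2$. Write $G(x)=\{g_1(x),\dots,g_k(x)\}$. A finite sequence of pairs $(x_i,j_i)\in\mathcal X\times[k]$ is *admissible* if there are sets $S_i\in\mathcal S_s$ such that:

- **(A1)** The sequence $(x_i,S_i)$ obeys $L$.
- **(A2)** $g_{j_i}(x_i)\notin S_i$ for all $i$.
- **(A3)** If $i,i_1,\dots,i_m$ are distinct and $j_i=j_{i_1}=\dots=j_{i_m}=1$, then $S_i\cap\Lambda((x_{i_1},\dots,x_{i_m}),x_i)\subseteq G(x_i)$.

Admissibility is preserved by reordering and by taking subsequences. Condition (A3) expresses saturation, and it concerns only the failures of $g_1$.

**Lemma 19.** *There is $d=d(s,m,k)$ such that, for every menu of size $k$ and all $x_1,\dots,x_d$, some pattern $\mathbf j\in[k]^d$ makes $(x_i,j_i)_{i\le d}$ inadmissible.*

**Proof.** Choose $b\ge m+1$ with $e^{c\ln^2b}<(k/(k-1))^b$. Let $d$ be large, and suppose every pattern $\mathbf j$ is admissible, with witnesses $S_i^{\mathbf j}$. For an $m$-element set $A\subseteq[d]\setminus\{i\}$, write $\Lambda(A,i)$ for the labels that its instances propose at $x_i$.

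We first find $b$ coordinates on which (A3) holds for proposals from all tuples, whatever their pattern.

Let $r=\lceil\sqrt d\,\rceil$. Call $(i,y)$ *robust* if $y\in\Lambda(A,i)$ for $r$ pairwise disjoint sets $A$, and fix such sets for each robust pair. If $(i,y)$ is not robust, let $W_{i,y}$ be the union of a maximal disjoint family of sets $A$ with $y\in\Lambda(A,i)$. Then $|W_{i,y}|\le mr$, $i\notin W_{i,y}$, and $W_{i,y}$ meets every $A$ with $y\in\Lambda(A,i)$.

Draw $\mathbf j\in[k]^d$ and a $b$-element set $B\subseteq[d]$ uniformly and independently. Consider two bad events.

1. For some robust pair, $\mathbf j$ is not identically $1$ on any of its $r$ sets. There are at most $\kappa d^{m+1}$ robust pairs, so this has probability at most $\kappa d^{m+1}(1-k^{-m})^r$.
2. For some $i\in B$ and $y\in S_i^{\mathbf j}$, the pair $(i,y)$ is not robust and $W_{i,y}$ meets $B$. Given $\mathbf j$, this requires $B$ to contain one of at most $dsmr$ pairs of indices. So it has probability at most $smrb^2/d$.

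For $d$ large in terms of $s,m,k$, the sum of these bounds is less than $k^{-b}$. Fix a set $B$ for which the conditional probability of a bad event is less than $k^{-b}$. Every pattern on $B$ then extends to a pattern $\mathbf j$ for which neither event occurs. For this extension,

$$i\in B,\quad j_i=1,\quad A\subseteq B\setminus\{i\}\quad\Longrightarrow\quad S_i^{\mathbf j}\cap\Lambda(A,i)\subseteq G(x_i).\tag{4}$$

Indeed, let $y$ lie in this intersection. The pair $(i,y)$ is robust, since event 2 does not occur. So $y$ is proposed by a set on which $\mathbf j\equiv1$, since event 1 does not occur. Now (A3) gives $y\in G(x_i)$.

Apply $(\ast)$ to the instances in $B$. For $v\in V$, define $w(v)\in[k]^B$ as follows. If $v_i\in G(x_i)$, let $w_i$ be an index with $g_{w_i}(x_i)=v_i$. Otherwise let $w_i=1$.

Take any pattern on $B$, its extension $\mathbf j$, and a vector $v\in V$ that pierces $(S_i^{\mathbf j})_{i\in B}$. If $v_i\in G(x_i)$, then $w_i\ne j_i$ by (A2). Suppose $v_i\notin G(x_i)$. The label $v_i$ is correct, and by $(\ast)$ it lies in $\Lambda(A,i)$ for some $A\subseteq B\setminus\{i\}$. So (4) gives $j_i\ne1=w_i$.

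Thus every pattern on $B$ differs in all coordinates from some $w(v)$. This gives $k^b\le|V|(k-1)^b$, contrary to the choice of $b$. ∎

### E.3. A One-Inclusion Predictor for Failures

**Lemma 20.** *Fix a menu, and let $d$ be as in Lemma 19. There is a randomized map $\phi(\sigma,x)\in[k]$ such that every admissible sequence $\sigma=(x_i,j_i)_{i\le N}$ satisfies*

$$\sum_{i=1}^N\mathbb P\big(\phi(\sigma_{-i},x_i)=j_i\big)\le d.$$

*Here $\sigma_{-i}$ omits the $i$-th pair. The law of $\phi$ does not depend on the order of its first argument.*

**Proof.** A *line* in $[k]^N$ consists of the $k$ patterns that agree outside one coordinate. For $H\subseteq[k]^N$, let $f(H)$ count the lines contained in $H$. Let $\dim H$ be the largest number of coordinates on which $H$ takes all patterns.

We claim that $f(H)\le D|H|$ whenever $\dim H\le D$. The claim is trivial for $N=0$, and we use induction on $N$. Let $H_a\subseteq[k]^{N-1}$ be the slice with last coordinate $a$. Let $H'_a$ be the set of patterns that lie in at least $a$ slices. A line contained in $r$ slices is contained in $H'_1,\dots,H'_r$, so

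$$f(H)=|H'_k|+\sum_af(H_a)\le|H'_k|+\sum_af(H'_a).$$

Each $H'_a$ has dimension at most $D$. If $H'_k$ is nonempty, its dimension is at most $D-1$. Since $\sum_a|H'_a|=|H|$, the claim follows.

For a tuple of instances, let $H$ be its set of admissible patterns. By Lemma 19, every subset of $H$ has dimension at most $d$. By the claim and Hall's theorem, each line contained in $H$ can be assigned to one of its patterns so that no pattern receives more than $d$ lines. Assign every other line to one of its patterns outside $H$. Fix one such assignment for each $H$.

To compute $\phi$, put the given instances and $x$ in uniformly random order. The given indices determine a line in the direction of $x$. Return the entry at $x$ of the pattern assigned to that line.

For each ordering of an admissible $\sigma$, its pattern receives at most $d$ lines. Averaging over the orderings proves the bound. ∎

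### E.4. Improving a Predictor

**Lemma 21.** *There are $C,p>0$, depending only on $s$ and $m$, and a procedure $\mathrm{Imp}(L,h,\ell)$ that uses at most $\ell$ rounds, with the following property. If $L$ is valid for $P$, then for every predictor $h$ and every $\ell\geq1$, the output has error at most $\mathrm{er}(h)/8+C/\ell$ with probability at least $p$.*

**Proof.** Put $\eta=1/256$ and $\alpha_0=1$. For $0\le i<256s$, define

$$r_i=\Big\lceil\frac{\ln(s/\eta)}{\alpha_i}\Big\rceil,\qquad k_i=1+\kappa r_i,\qquad D_i=\frac{k_i\,d(s,m,k_i)}\eta,$$

$$\alpha_{i+1}=\min\Big\{\frac{\alpha_i}2,\ \frac\eta{(m+1)\,s\,(8D_i)^{m+1}}\Big\}.$$

*The procedure.* With probability $1/2$, return $h$. Otherwise draw $i$ uniformly, write $r,k,d,D$ for its parameters, and run the following steps. If the budget runs out, return $h$.

1. Play $h$ until it has failed $mr$ times. Let $W$ be the time of the first failure. Group the failed instances into tuples $T^1,\dots,T^r\in\mathcal X^m$.
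2. Put $g_1=h$. Let $g_2(x),\dots,g_k(x)$ enumerate $\bigcup_t\Lambda(T^t,x)$, with repetitions if needed.
3. For $N=DW$ rounds, draw $J\in[k]$ uniformly and play $g_J(X)$. Keep each failed pair $(X,J)$ with $J\ne1$. Keep each failed pair with $J=1$ according to a fair coin. Let $\sigma$ be the kept sequence.
4. Return $x\mapsto g_{\phi(\sigma,x)}(x)$, drawing the randomness of $\phi$ once.

Let $\varepsilon=\mathrm{er}(h)$ and $C=\max_i8(mr_i+D_i)$. If $\varepsilon\le C/\ell$, returning $h$ succeeds. So assume $\ell>C/\varepsilon$. We analyze the steps without the budget, on an event where they use at most $C/\varepsilon$ rounds.

*Choosing the scale.* Let $P_h$ be $P$ conditioned on $h(X)\notin S$. Let $q(x,y)$ be the probability that $m$ independent instances from $P_h$ propose $y$ at $x$. An example has at most $s$ values $q(X,y)$ with $y\in S$, and the $256s$ intervals $(\alpha_{i+1},\alpha_i]$ are disjoint. So some $i$ satisfies

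$$P_h\big(\exists y\in S:\ \alpha_{i+1}<q(X,y)\le\alpha_i\big)\le\eta.$$

The procedure draws this $i$ with probability $1/(256s)$. Condition on that choice, and put $\beta=\alpha_{i+1}$.

*Saturating the menu.* Call $(x,S)$ *clean* if $q(x,y)\le\beta$ for all $y\in S\setminus G(x)$. A label with $q(x,y)>\alpha_i$ is absent from $G(x)$ with probability at most $e^{-\alpha_ir}\le\eta/s$. So the expected $P_h$-mass of unclean examples is at most $2\eta$. With probability at least $1/2$, it is at most $4\eta$.

The failure times are independent of the failed examples. By a union bound, $\mathbb P(W<1/(2\varepsilon))\le1/2$. By Markov's inequality, $\mathbb P(W>8/\varepsilon)\le1/8$, and step 1 exceeds $8mr/\varepsilon$ rounds with probability at most $1/8$. Thus, with probability at least $1/8$, the procedure fits its budget and

$$P_h(\text{unclean})\le4\eta,\qquad\frac D{2\varepsilon}\le N\le\frac{8D}\varepsilon.\tag{5}$$

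Condition on such an outcome of steps 1 and 2.

*An ideal filter.* Call a triple $(X,S,J)$ *retained* if $g_J(X)\notin S$ and, in addition, $J\ne1$ or $(X,S)$ is clean. Let $\sigma^\circ$ consist of the pairs from the retained training triples. Let $h^\circ$ be the output that step 4 would give from $\sigma^\circ$. Add an independent test triple with index $N+1$.

A *conflict* is a tuple of $m+1$ distinct retained indices, all with $J=1$, that violates (A3) for the true sets. For a fixed tuple, all its triples are failures with $J=1$ with probability $(\varepsilon/k)^{m+1}$. Given this, their examples are i.i.d. from $P_h$. If the first example is clean, the others propose a correct label outside its menu with probability at most $s\beta$. So the tuple is a conflict with probability at most $(\varepsilon/k)^{m+1}s\beta$.

Let $\Omega$ be the event that there is no conflict among the training indices. By (5) and the choice of $\beta$,

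$$\mathbb P(\Omega^c)\le(8D)^{m+1}s\beta\le\eta,$$

$$\mathbb P(\text{some conflict contains }N+1)\le(m+1)(8D)^ms\beta\,\frac\varepsilon k\le\frac{\eta\varepsilon}k.$$

Since $J_{N+1}$ is uniform and independent of everything else,

$$\frac1k\,\mathbb E[\mathbb 1_\Omega\,\mathrm{er}(h^\circ)]=\mathbb P\big(\Omega,\ \phi(\sigma^\circ,X_{N+1})=J_{N+1},\ g_{J_{N+1}}(X_{N+1})\notin S_{N+1}\big).$$

We split the event on the right into three cases.

- The test triple is not retained. Then $J_{N+1}=1$, and the test example is an unclean failure of $h$. This has probability at most $4\eta\varepsilon/k$.
- Some conflict contains $N+1$. This has probability at most $\eta\varepsilon/k$.
- The test triple is retained and there is no conflict. The retained pairs among all $N+1$ triples are then admissible, since (A1) holds almost surely by validity. By exchangeability and Lemma 20, this case contributes at most $d/(N+1)$.

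Since $kd/N\le2\eta\varepsilon$ by (5), we obtain $\mathbb E[\mathbb 1_\Omega\,\mathrm{er}(h^\circ)]\le7\eta\varepsilon$. Markov's inequality gives

$$\mathbb P(\mathrm{er}(h^\circ)>\varepsilon/8)\le\eta+56\eta<1/4.$$

*Guessing the filter.* The number of training failures with $J=1$ has mean at most $8D$. So it exceeds $32D$ with probability at most $1/4$. Thus, with probability at least $1/2$, we have $\mathrm{er}(h^\circ)\le\varepsilon/8$ and step 3 tosses at most $32D$ coins. These coins produce $\sigma=\sigma^\circ$ with probability at least $2^{-32D}$, in which case the procedure returns $h^\circ$.

Multiplying the probabilities of these stages gives a lower bound $p>0$ that depends only on $s$ and $m$. ∎

### E.5. The Learning Algorithm and Its Expected Error

**Corollary 22.** *Let $L$ be a list of type $(m,\lceil(1+1/s)^m\rceil-1)$. There is a bandit learner $A(L,n)$ with expected error at most $C(s,m)/n$ on every $P$ for which $L$ is valid.*

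**Proof.** Let $A(L,1)$ return a default. For $n\ge2$, compute $h=A(L,\lfloor n/2\rfloor)$ and return $\mathrm{Sel}(\mathrm{Imp}(L,h,\cdot),\lceil n/2\rceil)$. Apply Lemmas 18 and 21 conditionally on $h$. The expected error $e(n)$ satisfies

$$e(n)\le\frac14\,e(\lfloor n/2\rfloor)+\frac{2C'}n,$$

where $C'\ge1$ depends only on $s$ and $m$. Since $\lfloor n/2\rfloor\ge n/3$, induction gives $e(n)\le8C'/n$. ∎

**Proof of Theorem 17.** Apply Lemma 13 to piercing Littlestone trees. The procedure $B(\ell)$ draws a random guess $a$. If $N(a)>\ell/2$, it returns a default. Otherwise it forms $L=L_{a,Z}$ from fresh instances and runs $A(L,\lceil\ell/2\rceil)$.

Fix a realizable $P$ and the guess $a^*$ given by Lemma 13. Let $m^*$ be the length of its tuples. If $\ell\ge2N(a^*)$, the procedure draws $a^*$ and obtains a valid list with a probability $p_0>0$ that does not depend on $\ell$. By Corollary 22 and Markov's inequality, its error is at most $4C(s,m^*)/\ell$ with probability at least $p_0/2$. For smaller $\ell$, its error is at most $1\le2N(a^*)/\ell$.

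Lemma 18, with $\alpha=0$, shows that $\mathrm{Sel}(B,n)$ has expected error at most $C_P/n$. This learner does not depend on $P$. ∎

**Proof of Theorem 9.** In the first case, let $L(\mathbf x)$ be the first tuple of $\lceil(1+1/s)^m\rceil-1$ vectors that pierces $\mathcal C|_{\mathbf x}$. For each box $B$, the set $\{\mathbf x:B\in\mathcal C|_{\mathbf x}\}$ is analytic, so $L$ is universally measurable. It is valid for every realizable $P$. Now $(\ast)$ bounds $\tau_{\mathcal C}$, and Corollary 22 gives the rate.

In the second case, put $\delta=2^{-n-1}$ and $t=t_0(\delta)$. Lemma 10 gives a tuple $\mathbf x\in\mathcal X^t$ and a finite $F\subseteq\mathcal C|_{\mathbf x}$ to which Lemma 14 applies. Draw the target from $\nu$, and draw instances uniformly from the entries of $x_I$. Given the instances and the seed, there are at most $2^n$ outputs. With probability at least $1/2$, all of them have error greater than $\gamma$. So some target gives expected error at least $\gamma/2$. ∎

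## Appendix F. Universal Consistency

**Theorem 23.** *Some bandit learner has $\mathbb E\,\mathrm{er}(\hat h_n)\to0$ for every realizable $P$.*

**Proof.** Fix a countable algebra that generates the Borel sets of $\mathcal X$. Let $h_1,h_2,\dots$ enumerate the predictors that take finitely many values and have level sets in this algebra. They approximate in probability every Borel predictor, including the one that returns the first label of $c(x)$ for a concept $c$. Hence $\inf_j\mathrm{er}(h_j)=0$.

Apply the selection rule of Section E.1 to these predictors. By (3), $\limsup_n\mathbb E\,\mathrm{er}(\hat h_n)\le2\,\mathrm{er}(h_j)$ for every $j$. ∎

## Appendix G. Finite Sets of Unbounded Size

**Proof of Theorem 5.** Fix integers $k_x\ge2$ for $x\in\mathbb N$. For each $w\in\prod_x[k_x]$, let $c_w(x)=[k_x]\setminus\{w_x\}$. Every realizable distribution for this class consists of a marginal $(p_x)$ labeled by some $c_w$. Put $\Gamma(M)=\sum_{x\le M}1/k_x$. In both constructions below, $\Gamma$ is unbounded.

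*Upper bound.* The learner always plays $1$. At a seen instance, it predicts $1$ if that play succeeded and $2$ otherwise. At an unseen instance, it predicts uniformly from $[k_x]$. Since $p(1-p)^n\le1/n$, for every $M$ we have

$$\mathbb E\,\mathrm{er}(\hat h_n)=\sum_x\frac{p_x(1-p_x)^n}{k_x}\le\frac{\Gamma(M)}n+P(X>M)\sup_{x>M}\frac1{k_x}.\tag{6}$$

*Lower bound.* Let $M_0=1$, and take increasing sequences with

$$M_i\le2^{-i}N_i,\qquad\Gamma(M_i)\ge\max\{2\Gamma(M_{i-1}),128\}.$$

Give mass $1/N_i$ to each point in $(M_{i-1},M_i]$, and put the remaining mass on $x=1$. Draw the $w_x$ independently and uniformly.

Put $\mu_i=\Gamma(M_i)-\Gamma(M_{i-1})\ge64$. After $N_i$ rounds, let $U$ be the sum of $1/k_x$ over the unseen points of block $i$. Each point is unseen with probability at least $1/4$, and $U\le\mu_i$. So $\mathbb P(U\ge\mu_i/8)\ge1/8$.

Condition on the sample and the learner's seed. The number of wrong predictions at these unseen points dominates a sum of independent Bernoulli variables with total mean $U$. If $U\ge8$, Chebyshev's inequality shows that it is at least $U/2$ with probability at least $1/2$. Hence

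$$\mathbb P\Big(\mathrm{er}(\hat h_{N_i})\ge\frac{\Gamma(M_i)}{32N_i}\Big)\ge\frac1{16}.$$

Apply the reverse Fatou lemma to the conditional probabilities given $w$. Some $w$ satisfies

$$\mathbb E\,\mathrm{er}(\hat h_{N_i})\ge\frac{\Gamma(M_i)}{1024N_i}\quad\text{for infinitely many }i.\tag{7}$$

*The first claim.* Take $k_x=\max\{2,\lceil x\ln^{1-\beta}(x+1)\rceil\}$, so that $\Gamma(M)=\Theta(\ln^\beta M)$. Use (6) with $M=n$. Use (7) with $M_i=\lfloor\sqrt{N_i}\rfloor$ and rapidly growing $N_i$. Both bounds have order $\ln^\beta(n)/n$.

*The second claim.* Take $k_x=\lceil x^\alpha\rceil+1$, so that $\Gamma(M)=\Theta(M^{1-\alpha})$. For each $\delta>0$, (6) with $M=\delta n$ gives $\limsup_nn^\alpha\,\mathbb E\,\mathrm{er}(\hat h_n)=O(\delta^{1-\alpha})$. The error is therefore $o(n^{-\alpha})$.

Given $R(n)=o(n^{-\alpha})$, take $M_i=\lfloor2^{-i}N_i\rfloor$. Choose each $N_i$ so large that the conditions above hold and $\Gamma(M_i)/N_i\ge R(N_i)$. Then (7) gives the lower bound. ∎
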